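# Arbitrary Stepsizes on One-Way Rings: A Lower Bound for Linear Proximal Methods

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The parallel multi-splitting proximal method for star networks converges for every constant stepsize. We determine the cost of this property on one-way rings, for methods in which all workers follow the same linear time-invariant rule and make one proximal call per iteration. No such rule converges for every stepsize on infinitely many rings, even for computing an average. Suppose a rule converges on all convex problems and for all stepsizes on the rings of sizes $n$ and $N$, with $n$ above a threshold set by its memory and communication radius. On the ring of size $n$, its linear rate for $L$-smooth, $\mu$-strongly convex functions is then no better than $1-C\sqrt{\mu/L}/N$, where $C$ is polynomial in the memory and radius. A rule that stores seven vectors attains this order on all rings of size at most $N$.**

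## I. Introduction

We study the problem $\min_x\sum_{i=1}^n f_i(x)$, where each convex function $f_i$ belongs to one worker of a network. For a star network, Wei [17] gave a parallel proximal method, based on Spingarn's partial inverse [13], that converges for every constant stepsize. For smooth strongly convex functions, its linear rate bound does not involve $n$. That paper proposes the star as a first step toward other topologies.

On undirected networks this step can be taken. Decentralized ADMM accepts every penalty parameter, and its coefficients depend only on local degrees [12]. A single rule therefore serves all two-way rings, and its speed depends only on the ring on which it runs.

In this paper we show that the step fails on one-way rings. We consider all linear time-invariant rules with identical workers and one proximal call per iteration. The *order* $D$ of a rule is the number of vectors stored by a worker times the number of hops used per iteration. We prove the following.

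- No rule computes averages for every stepsize on infinitely many rings (Theorem 3.5). The freedom of stepsize is the cause: under smoothness and $\mu$-strong convexity, a rule of order two converges on all rings once the stepsize is at least $7/\mu$ (Theorem 3.6).
- If a rule converges for all convex problems and stepsizes on the rings of sizes $N$ and $n\ge D+2$, then its linear rate $\rho$ on the ring of size $n$ satisfies $1-\rho\le \mathrm{poly}(D)\sqrt{\mu/L}/N$ (Theorem 3.9).
- A rule of order seven matches this bound up to a constant (Theorem 3.8).

Thus a guarantee for a large ring slows the method on a small one, in proportion to the size of the large ring.

Our results are related to lower bounds for distributed optimization, such as [10] and, for directed graphs, [4]. Those bounds involve the network on which the method runs, so they do not grow with $N$ when $n$ is fixed. The impossibility theorems for resolvent splitting in [9], [5] concern storage rather than the direction of communication. A linear ADMM for directed networks is analyzed in [8] under smoothness and strong convexity.

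The closest work is that of Tegling, Bamieh and Sandberg [15]. They show that the standard second-order consensus protocol with fixed gains loses stability on large directed rings, and they review earlier observations of this effect. We allow arbitrary finite-order linear dynamics, and we determine how much speed must be given up to postpone the instability until size $N$. Our proof begins with the description of gain uncertainty by slit domains [14], which was applied to optimization methods in [16]. Its main step is a zero-free region that needs stability only at the $N$-th roots of unity.

Section II defines the class of rules and two of its members. Section III contains the convergence and rate analysis.

## II. Algorithm

Workers are indexed modulo $n\ge2$, and worker $i$ sends only to worker $i+1$. We call this network the *$n$-ring*. The problem is

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x),\tag{1}$$

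with convex $f_i:\mathbb R^m\to\mathbb R$.

*Assumption 1:* Problem (1) has a minimizer.

*Assumption 2:* Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu\le L$.

The second assumption is used only where stated. As in [17], we write $\kappa=\mu/L$.

A *rule* with memory $d\ge1$ and radius $\ell\ge1$ consists of matrices $A_j\in\mathbb R^{d\times d}$ and vectors $B_j\in\mathbb R^d$, for $0\le j\le \ell$. Its *order* is $D=d\ell$. Worker $i$ stores a list $\xi_i^k$ of $d$ vectors in $\mathbb R^m$, the first of which is denoted by $z_i^k$. Starting from $\xi_i^0=0$, with stepsize $c>0$, it computes

$$y_i^k=\mathrm{prox}_{cf_i}(z_i^k),\qquad \xi_i^{k+1}=\sum_{j=0}^{\ell}\big(A_j\xi_{i-j}^k+B_jy_{i-j}^k\big).\tag{2}$$

This class includes recursions such as P-EXTRA [11] run with one-way mixing weights. It also allows any fixed number of gossip or tracking steps between proximal calls.

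We use three definitions.

- A rule *converges unconditionally* on the $n$-ring if, for all $m$, all $c>0$ and all problems satisfying Assumption 1, the sequences $y_i^k$ converge to a common minimizer.
- It *averages unconditionally* if this holds for all $c>0$ and all scalar problems $f_i(x)=\frac12(x-a_i)^2$.
- With a given stepsize, it *has rate* $\rho\in(0,1)$ on the $n$-ring if $\|y_i^k-x^*\|=O(\rho^k)$ for all $i$ and every problem satisfying Assumption 2 with the given $\mu,L$. The implied constant may depend on the problem.

The coefficients may be chosen with knowledge of $n$, $N$, $\mu$, $L$ and the intended stepsize. They are then held fixed in these definitions. Our lower bounds use unconditional convergence only for strongly convex quadratics with $m\le4$.

The first rule that we analyze has order two:

$$z_i^{k+1}=z_i^k+y_{i-1}^k-y_i^{k-1},\qquad z_i^0=y_i^{-1}=0.\tag{3}$$

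To describe the second, omit the worker index for stacked vectors. Let $P$ replace every block by the average of all blocks, and set

$$T(z)=(2P-I)\big[2\,\mathrm{prox}_{cf_i}(z_i)-z_i\big]_i .$$

In the variable $z=x+cv$, the method of [17] is $z^{k+1}=\frac12(z^k+T(z^k))$. We replace the weight $\frac12$ by a weight of order $1/N$, and the aggregator by three tracking filters.

---

**Algorithm 1** Proximal method for one-way rings with at most $N$ workers

*Initialization:* Set $\eta=1/(3N)$ and $\varepsilon=1/(4000N)$. Each worker sets $z_i^0=e_{i,j}^0=g_{i,j}^0=0$ for $j=1,2,3$.

*Iteration:* For $k=0,1,\ldots$, each worker $i$ does the following.

- Compute $y_i^k=\mathrm{prox}_{cf_i}(z_i^k)$ and $r_{i,0}^k=2y_i^k-z_i^k$.
- For $j=1,2,3$, put $v=r_{i,j-1}^k-g_{i,j}^k-e_{i-1,j}^k$ and
$$e_{i,j}^{k+1}=e_{i-1,j}^k+\eta v,\qquad g_{i,j}^{k+1}=g_{i,j}^k+\eta v,\qquad r_{i,j}^k=2e_{i,j}^{k+1}.$$
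- Set $z_i^{k+1}=(1-\varepsilon)z_i^k+\varepsilon(6r_{i,2}^k-4r_{i,3}^k-r_{i,0}^k)$, and send the three vectors $e_{i,j}^{k+1}$ to worker $i+1$.

---

This rule has $d=7$ and $\ell=1$. Each filter performs dynamic average consensus [18] with a lifted chain in the spirit of [1]. The filters are combined through the sharpening polynomial $3x^2-2x^3$ of [3]. We have not optimized the constants.

## III. Convergence analysis

We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle and $U_n$ for the $n$-th roots of unity. The notation $X\lesssim Y$ means $X\le(2D)^aY$ for an absolute constant $a$. A function is *admissible* on an open set if it is holomorphic there and takes no value in $(-\infty,0]$. The set is $\mathbb D$ unless stated otherwise.

### A. Transfer function

We first record a form of Harnack's inequality.

*Lemma 3.1:* Let $g$ be admissible. Then $|g(\lambda)|$ and $|g(0)|$ differ by a factor of at most $\big(\frac{1+|\lambda|}{1-|\lambda|}\big)^2$. For real $-1<r<r'<1$, the values $|g(r)|$ and $|g(r')|$ differ by a factor of at most

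$$\left(\frac{(1+r')(1-r)}{(1-r')(1+r)}\right)^2.\tag{4}$$

If $g$ is also rational, with a pole of order at least two at $1$, then the order is two and $g_*=\lim_{\lambda\to1}(1-\lambda)^2g(\lambda)$ satisfies

$$0<g_*\le4(1-r)^2|g(r)|\qquad(0\le r<1).\tag{5}$$

*Proof:* The function $\phi=\sqrt g$ has positive real part. By the Schwarz lemma, $\phi=(\phi(0)+\overline{\phi(0)}u)/(1-u)$ with $|u(\lambda)|\le|\lambda|$. This gives the first claim, and composing with a disc automorphism gives (4).

Letting $r'\to1$ in (4) bounds the order of the pole and $|g_*|$. On a small arc $\lambda=1-te^{\mathrm i\varphi}$, $|\varphi|\le\varphi_0<\pi/2$, the argument of $g$ is $\arg g_*-2\varphi+o(1)$ and stays in $(-\pi,\pi)$. Letting $t\to0$ and then $\varphi_0\to\pi/2$ gives $g_*>0$. ■

Put $A(\omega)=\sum_jA_j\omega^j$ and $B(\omega)=\sum_jB_j\omega^j$. With $\mathbf e$ the first coordinate vector of $\mathbb R^d$, define

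$$Y(\lambda,\omega)=1-\lambda\,\mathbf e'(I-\lambda A(\omega))^{-1}B(\omega)=\frac{\det(I-\lambda A(\omega)-\lambda B(\omega)\mathbf e')}{\det(I-\lambda A(\omega))}.$$

Also let $W(\lambda,\omega)=Y(\lambda,\omega)/Y(\lambda,1)$. We write $Y_\omega$ and $W_\omega$ for these functions at fixed $\omega$. After cancelling common factors, both $Y$ and $W$ have the form

$$p/q,\qquad p,q\in\mathbb C[\lambda,\omega]\ \text{coprime},\qquad p(0,\omega)=q(0,\omega)=1,\tag{6}$$

where $p$ and $q$ have degree at most $2D$ in $\lambda$ and at most $D$ in $\omega$. The normalization at $\lambda=0$ is where the direction of the ring enters. A two-way rule would also contain negative powers of $\omega$.

*Lemma 3.2:* Suppose a rule averages unconditionally on the $n$-ring, and let $\omega\in U_n$. Then $Y_\omega$ is admissible, $Y_1(1)=0$, and $Y_\omega$ has a pole at $1$ if $\omega\ne1$. If the rule converges unconditionally on this ring, then $W_\omega$ is admissible as well.

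*Proof:* Write $\hat y(\lambda)=\sum_ky^k\lambda^k$. Take $f_i(x)=\frac\nu2(x-a_i)^2$ and $h=c\nu$. The iterates depend on $c$ and $\nu$ only through $h$. They are linear in $a$, so we may use the complex data $a_i=\omega^{-i}$.

Then (2) gives $\hat z_i=(1-Y_\omega)\hat y_i$. The proximal step reads $z_i^k=y_i^k+h(y_i^k-a_i)$. Hence

$$(1-\lambda)\hat y_i(\lambda)=\frac{h}{h+Y_\omega(\lambda)}\,a_i.\tag{7}$$

The left side is holomorphic in $\mathbb D$ for every $h>0$, so $Y_\omega$ takes no negative value there. Since $Y_\omega(0)=1$, the open mapping theorem also excludes zeros and poles. As $\lambda\uparrow1$, Abel's theorem shows that (7) tends to the average of $a$. This average is $1$ for $\omega=1$ and $0$ otherwise, which proves the claims about $Y$.

For the last claim, identify $\mathbb R^4$ with $\mathbb C^2$ and put $U=\mathrm{diag}(1,\omega)$. For a real positive definite $2\times2$ matrix $G$ and $a\in\mathbb C^2$, take

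$$cf_i(x)=\tfrac12(U^ix)^*G(U^ix)-\mathrm{Re}(a^*U^ix).$$

By induction, $U^iy_i^k$ does not depend on $i$. Its generating function $\hat y$ satisfies

$$\big(\mathrm{diag}(Y_1,Y_\omega)+G\big)\hat y=a/(1-\lambda).$$

Since $\hat y$ is holomorphic in $\mathbb D$ for every $a$, the matrix on the left is nonsingular throughout $\mathbb D$.

Choose $G=\epsilon I+\epsilon^{-1}uu'$ with $u=(1,\sqrt t)'$ and $t>0$. The determinant, multiplied by $\epsilon$, is

$$\epsilon(Y_1+\epsilon)(Y_\omega+\epsilon)+(Y_\omega+\epsilon)+t(Y_1+\epsilon).$$

Its limit as $\epsilon\to0$ is $Y_\omega+tY_1$, which equals $1+t$ at the origin. By Hurwitz's theorem the limit has no zero in $\mathbb D$. Thus $W_\omega\neq-t$ for every $t>0$. ■

### B. Zero-free region

Lemma 3.2 gives admissibility at finitely many frequencies $\omega$. We next extend it to an open region in both variables. The proof uses the product argument behind the Schwarz lemma for algebroid multifunctions [7].

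*Lemma 3.3:* There is an absolute constant $a_0$ with the following property. Put

$$\gamma=(2D)^{a_0}/N,\qquad\beta=5D\gamma,$$

and suppose $\beta\le1/(50D^2)$. Let $\Phi$ have the form (6), with $\Phi(\cdot,\omega)$ admissible for all $\omega\in U_N$. Then there is a holomorphic function $H$ on $\mathbb D$ with

$$H(0)=\gamma,\qquad0<\mathrm{Re}\,H<1,\qquad|H(\omega)|\le\frac{2\gamma}{1-|\omega|},$$

such that $p$ and $q$ do not vanish at $(e^{-s},\omega)$, and $\Phi(e^{-s},\omega)$ is admissible, on each of the sets

$$\begin{aligned}\Omega_1&=\{(s,\omega):|\omega|<1,\ \mathrm{Re}\,s>\beta\,\mathrm{Re}\,H(\omega)\},\\ \Omega_2&=\{(s,\omega):\mathrm{Re}\,s>\beta,\ |\omega|^D<e^{\mathrm{Re}\,s-\beta}\}.\end{aligned}$$

*Proof:* We first show that few frequencies are unstable. Let

$$\Gamma=\{\omega\in\mathbb T:\ (p+tq)(\lambda,\omega)=0\text{ for some }\lambda\in\mathbb D,\ t>0\}.$$

This set is open in $\mathbb T$ by Rouché's theorem. Replace the two strict inequalities by the equations $(1-|\lambda|^2)u^2=1$ and $tv^2=1$. Then $\Gamma$ is a projection of an algebraic subset of $\mathbb R^7$ defined in degree $O(D)$. Milnor's theorem [6] states that equations of degree at most $k$ in $\mathbb R^j$ define a set with at most $k(2k-1)^{j-1}$ components. Hence $\Gamma$ has $\lesssim1$ components.

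If $\omega\in\Gamma\cap U_N$, admissibility forces the corresponding point $(\lambda,\omega)$ to be a common zero of $p$ and $q$. By Bézout's theorem there are at most $9D^2$ such points. An arc of normalized length $l$ contains at least $Nl-1$ points of $U_N$. Therefore $\Gamma$ has normalized measure at most $\gamma$, for a suitable $a_0$. Enlarge it to a finite union of open arcs of measure exactly $\gamma<1$.

We now map the complement of $\mathbb T\setminus\Gamma$ in the Riemann sphere into a half-plane. Define

$$H(\omega)=\int_\Gamma\frac{u+\omega}{u-\omega}\,\frac{|du|}{2\pi},\qquad F(\omega)=\begin{cases}e^{\mathrm i\pi H(\omega)/2},&|\omega|<1,\\-e^{\mathrm i\pi H(\omega)/2},&|\omega|>1.\end{cases}$$

The stated properties of $H$ follow from the Poisson formula, which also gives $\mathrm{Re}\,H\to1$ on $\Gamma$ from inside. Moreover, $F(1/\bar\omega)=-\overline{F(\omega)}$. By reflection, $F$ extends holomorphically across $\Gamma$. Its values lie in the upper half-plane, and $F(\infty)=e^{\mathrm i(\pi-\pi\gamma/2)}$.

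Fix $t>0$. For $\lambda\in\mathbb D$, let $\omega_1(\lambda),\ldots,\omega_D(\lambda)$ be the roots of $(p+tq)(\lambda,\cdot)$, including roots at infinity when the degree is below $D$. They avoid $\mathbb T\setminus\Gamma$. By (6), all of them are infinite at $\lambda=0$.

Suppose $(p+tq)(\lambda_*,\omega_*)=0$ with $\lambda_*\in\mathbb D$ and $|\omega_*|\le1$. Put $F_*=F(\omega_*)$ and

$$g(\lambda)=\prod_{j=1}^D\frac{F(\omega_j(\lambda))-F_*}{F(\omega_j(\lambda))-\overline{F_*}}.$$

This function is symmetric in the roots and hence holomorphic in $\mathbb D$. It is bounded by one and vanishes at $\lambda_*$. The Schwarz lemma gives $|g(0)|\le|\lambda_*|$, so

$$1-|\lambda_*|^2\le D\left(1-\left|\frac{F(\infty)-F_*}{F(\infty)-\overline{F_*}}\right|^2\right)=\frac{4D\,\mathrm{Im}F(\infty)\,\mathrm{Im}F_*}{|F(\infty)-\overline{F_*}|^2}.$$

The points $F(\infty)$ and $\overline{F_*}$ lie in opposite closed quadrants. The denominator is therefore at least $1+|F_*|^2\ge2|F_*|$. Reading $\mathrm{Re}\,H=1$ on $\Gamma$, we obtain

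$$1-|\lambda_*|^2\le2D\sin\frac{\pi\gamma}2\,\sin\frac{\pi\,\mathrm{Re}\,H(\omega_*)}2\le\beta\,\mathrm{Re}\,H(\omega_*).\tag{8}$$

Since $1-e^{-2x}\ge x$ on $[0,\frac12]$, this excludes zeros of $p+tq$ in $\Omega_1$.

Inequality (8) also shows that the numbers $\alpha_j(\lambda)=1/\omega_j(\lambda)$ lie in $\mathbb D$ whenever $|\lambda|<e^{-\beta}$. If $\alpha_*$ is one of them at $\lambda_*$, apply the Schwarz lemma on this smaller disc to $\prod_j(\alpha_j-\alpha_*)/(1-\bar\alpha_*\alpha_j)$. This gives $|\alpha_*|^D\le e^\beta|\lambda_*|$, which excludes zeros in $\Omega_2$.

Finally, let $t\to0$ in $p+tq$ and $t\to\infty$ in $p/t+q$. Hurwitz's theorem shows that $p$ and $q$ have no zeros on either set. ■

The next lemma uses this region to compare the frequency $\omega=1$ with the other frequencies of a second ring.

*Lemma 3.4:* Under the hypotheses of Lemma 3.3, put $\sigma=20D^2\beta^2$. For every $n\ge D+2$ there is $\omega_0\in U_n\setminus\{1\}$ such that

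$$|\Phi(e^{-\sigma},\omega_0)|\lesssim\beta^{-2}\,|\Phi(e^{-4\beta},1)|.\tag{9}$$

*Proof:* We move from $(s,\omega)=(4\beta,1)$ to $(\sigma,0)$ along three discs, applying Lemma 3.1 on each. Define

$$s(\omega)=\beta(H(\omega)-\gamma)+\frac{4\beta^2\omega}{1-\omega}+\sigma,\qquad\omega\in\mathbb D.$$

We have $s(0)=\sigma$. Since $\mathrm{Re}\frac{\omega}{1-\omega}>-\frac12$ and $\gamma\le\beta$, every point $(s(\omega),\omega)$ lies in $\Omega_1$. At $\omega_1=1-\beta$ we have $|H(\omega_1)|\le\frac25$, so

$$|s(\omega_1)-4\beta|\le\tfrac25\beta+25D^2\beta^2\le\beta.$$

The three moves are as follows.

1. The disc $s=4\beta$, $|\omega|<1+\beta/D$ lies in $\Omega_2$. Passing from $\omega=1$ to $\omega_1$ changes $|\Phi|$ by a factor of at most $4(D+1)^2$.
2. The disc $|s-4\beta|<2\beta$, $\omega=\omega_1$ lies in $\Omega_1$. Passing from $s=4\beta$ to $s(\omega_1)$ costs a factor of at most $9$.
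3. On the disc $\omega\mapsto(s(\omega),\omega)$, passing from $\omega_1$ to $0$ costs a factor of at most $4/\beta^2$.

Thus $\psi(\omega)=\Phi(e^{-\sigma},\omega)$ satisfies

$$|\psi(0)|\lesssim\beta^{-2}|\Phi(e^{-4\beta},1)|.\tag{10}$$

It remains to return to the unit circle. Put $\tau=1/(4D^2)$ and $R=1-2\tau$. The disc $s=\sigma$, $|\omega|<1-\tau$ lies in $\Omega_1$, because $2\beta\gamma/\tau<\sigma$. Hence $\max_{|\omega|=R}|\psi|\lesssim|\psi(0)|$. We can also write

$$q(e^{-\sigma},\omega)=q(e^{-\sigma},0)\prod_{j=1}^D(1-\alpha_j\omega),\qquad|\alpha_j|<1/R.$$

Let $k=\lfloor n/(D+2)\rfloor$, so that $k/n\ge1/(6D)$. The $D+1$ points $e^{2\pi\mathrm ijk/n}$, $1\le j\le D+1$, belong to $U_n\setminus\{1\}$ and are at mutual distance at least $2/(3D)$. One of them, $\omega_0$, therefore satisfies $|1-\alpha_j\omega_0|\ge1/(3D)$ for all $j$.

The function

$$\psi(\omega)\prod_{j=1}^D\frac{R(1-\alpha_j\omega)}{\omega-R^2\bar\alpha_j}$$

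is holomorphic on $|\omega|\ge R$, including infinity, and has modulus $|\psi|$ on $|\omega|=R$. In addition,

$$\frac{|\omega_0-R^2\bar\alpha_j|}{R|1-\alpha_j\omega_0|}\le R+\frac{1-R^2}{R|1-\alpha_j\omega_0|}\le1+\frac6D.$$

The maximum principle gives $|\psi(\omega_0)|\le e^6\max_{|\omega|=R}|\psi|$. Together with (10), this proves (9). ■

### C. Convergence

We can now rule out a single rule for all rings and all stepsizes.

*Theorem 3.5:* Every rule (2) averages unconditionally on at most finitely many rings.

*Proof:* Suppose there are infinitely many such rings, and fix one of size $n\ge D+2$. By Lemma 3.2, there is $C>0$ such that, for small $s>0$,

$$|Y_1(e^{-s})|\le Cs,\qquad|Y_\omega(e^{-s})|\ge\frac1{Cs}\quad(\omega\in U_n\setminus\{1\}).$$

Let $N\to\infty$ through the remaining sizes, and apply Lemma 3.4 to $\Phi=Y$. The left side of (9) is at least a fixed multiple of $\beta^{-2}$. The right side is $O(\beta^{-1})$. Since $\beta\to0$, this is a contradiction. ■

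Under Assumption 2, the obstruction disappears when the stepsize is restricted.

*Theorem 3.6:* Under Assumption 2, rule (3) with $c\ge7/\mu$ converges linearly to the minimizer on every ring. The rate depends only on $n,\mu,L,c$.

*Proof:* Let $(Sy)_i=y_{i-1}$, $w_i^k=\nabla f_i(y_i^k)$, $\tilde y_i^k=y_i^k-x^*$ and $\Delta^k=y^k-y^{k-1}$. Since $z^k=y^k+cw^k$, rule (3) gives

$$c(w^{k+1}-w^k)+\Delta^{k+1}-\Delta^k=-(I-S)y^k,\qquad\sum_i(cw_i^k+\Delta_i^k)=0.\tag{11}$$

Put $a_k=\|(I-S)y^k\|$ and $b_k=\|\Delta^k\|$. Taking the inner product of the first identity with $\Delta^{k+1}$ gives $b_{k+1}\le(a_k+b_k)/(1+c\mu)\le(a_k+b_k)/8$.

Define

$$J^k=\sum_i\big(f_i(x^*)-f_i(y_i^k)+\langle w_i^k,\tilde y_i^k\rangle\big),\qquad V^k=cJ^k+\langle\Delta^k,\tilde y^k\rangle+b_k^2.$$

We have $\frac\mu2\|\tilde y^k\|^2\le J^k\le\frac L2\|\tilde y^k\|^2$, and hence $V^k\ge3\|\tilde y^k\|^2$. Convexity gives $J^{k+1}-J^k\le\langle w^{k+1}-w^k,\tilde y^{k+1}\rangle$. Orthogonality of $S$ gives $\langle(I-S)y^k,\tilde y^k\rangle=a_k^2/2$. Substituting (11), we find

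$$V^{k+1}-V^k\le-\tfrac12a_k^2-b_k^2+(a_k+b_k)b_{k+1}+b_{k+1}^2\le-\tfrac15(a_k^2+b_k^2).$$

The nonzero singular values of $I-S$ are at least $4/n$, so $\|y^k-Py^k\|\le na_k/4$. The second identity in (11) and Assumption 2 give $\mu\|P\tilde y^k\|\le b_k/c+L\|y^k-Py^k\|$. Thus $V^k\le C(a_k^2+b_k^2)$ with $C=C(n,\mu,L,c)$, and $V^k$ decreases geometrically. ■

We next show that Algorithm 1 admits every stepsize on rings of size at most $N$. At frequency $\omega$, each of its filters has the transfer function

$$\chi_\omega(\lambda)=\frac{2\eta(1-\lambda)}{Q},\qquad Q=(1-(1-\eta)\lambda)(1-(1-\eta)\lambda\omega)-\eta^2\lambda^2\omega .$$

Its deviation from exact averaging is $E_1=\chi_1-1$, and $E_\omega=\chi_\omega$ for $\omega\ne1$.

*Lemma 3.7:* For $n\le N$, $\omega\in U_n$ and $|\lambda|\le1+\eta/2$, we have

$$|E_\omega(\lambda)|\le\min\{10,\ 4N|1-\lambda|\}.$$

*Proof:* For $\omega=1$,

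$$\chi_1=\frac{2\eta}{1-(1-2\eta)\lambda},\qquad E_1=-\frac{(1-2\eta)(1-\lambda)}{1-(1-2\eta)\lambda}.$$

The denominator has modulus at least $\eta$, which gives both bounds.

For $\omega\ne1$, put $a=|1-(1-\eta)\lambda|$ and $b=|1-(1-\eta)\lambda\omega|$. Then $a,b\ge\eta/2$ and $a+b\ge|1-\omega|\ge4/N=12\eta$. Hence $ab\ge3\eta^2$ and $|Q|\ge ab/2$. It follows that

$$|E_\omega|\le\frac{4\eta|1-\lambda|}{ab}\le4N|1-\lambda|.$$

Using $|1-\lambda|\le a+\eta|\lambda|$ in the middle expression gives $|E_\omega|\le8+14/9<10$. ■

*Theorem 3.8:* Algorithm 1 converges unconditionally on every ring of size $n\le N$. Under Assumption 2 it converges linearly for every $c>0$. For $c=1/\sqrt{\mu L}$ it has rate $1-\sqrt\kappa/(32000N)$.

*Proof:* Write $z=y+cw$ with $y_i=\mathrm{prox}_{cf_i}(z_i)$, so that $w_i\in\partial f_i(y_i)$. Then $T(z)=z$ exactly when $y=Py$ and $Pw=0$. Thus $T$ has fixed points under Assumption 1, and each one yields a minimizer. Fix such a point $z^*$.

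The map $T$ is $\theta$-Lipschitz with $\theta=1$. Under Assumption 2, the bound on reflected proximal maps in [2, Theorem 1] allows

$$\theta=\max\Big\{\frac{cL-1}{cL+1},\frac{1-c\mu}{1+c\mu}\Big\}<1.$$

Put $\varrho=(1+\varepsilon(1-\theta^2)/2)^{1/2}$ and $\|x\|_K^2=\sum_{k=0}^K\varrho^{2k}\|x^k\|^2$.

Let $r_j^k=[r_{i,j}^k]_i$, and define

$$u^k=z^k-T(z^k),\qquad\delta^k=3r_2^k-2r_3^k-Pr_0^k,\qquad b^k=\sum_{j=0}^k\delta^j,\qquad\Delta^k=r_0^k-r_0^{k-1},$$

with $r_0^{-1}=b^{-1}=0$. The algorithm reads

$$z^{k+1}=z^k-\varepsilon u^k+2\varepsilon\delta^k.\tag{12}$$

The transfer function from $r_0$ to $\delta$ is $E_\omega^2(\pm3-2E_\omega)$, with the minus sign at $\omega=1$. Lemma 3.7, Parseval's identity on $|\lambda|=\varrho$, and causality give

$$\|\delta\|_K\le920N\|\Delta\|_K,\qquad\|b\|_K\le368N^2\|\Delta\|_K.$$

Reflected proximal maps are nonexpansive, so $\|\Delta^{k+1}\|\le\|z^{k+1}-z^k\|$. By (12),

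$$\|\Delta\|_K\le\|r_0^0\|+\varrho\varepsilon\|u\|_K+0.47\|\Delta\|_K.$$

Hence $\|\Delta\|_K\le2\|r_0^0\|+2\varepsilon\|u\|_K$. For a constant $C$ independent of $K$, this yields

$$\varepsilon\|b\|_K\le C+10^{-4}\|u\|_K.\tag{13}$$

Now put $\tilde z^k=z^k-2\varepsilon b^{k-1}$, so that $\tilde z^{k+1}=\tilde z^k-\varepsilon u^k$. We have the three inequalities

$$\begin{aligned}2\langle z^k-z^*,u^k\rangle&\ge\|u^k\|^2+(1-\theta^2)\|z^k-z^*\|^2,\\ \|z^k-z^*\|^2&\ge\tfrac12\|\tilde z^k-z^*\|^2-4\varepsilon^2\|b^{k-1}\|^2,\\ 4\varepsilon\langle b^{k-1},u^k\rangle&\le\tfrac14\|u^k\|^2+16\varepsilon^2\|b^{k-1}\|^2.\end{aligned}$$

The first is the Lipschitz property of $T$, and the other two follow from Young's inequality. Expanding the square gives

$$\|\tilde z^{k+1}-z^*\|^2\le\varrho^{-2}\|\tilde z^k-z^*\|^2-\tfrac\varepsilon2\|u^k\|^2+20\varepsilon^3\|b^{k-1}\|^2.\tag{14}$$

Multiply by $\varrho^{2k+2}$, sum over $k\le K$ and use (13). For a constant $C'$ independent of $K$,

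$$\varrho^{2K+2}\|\tilde z^{K+1}-z^*\|^2+\tfrac\varepsilon4\|u\|_K^2\le C'.$$

Thus $\|u\|_K$ and $\|b\|_K$ are bounded, and $\|z^k-z^*\|=O(\varrho^{-k})$.

If $\theta<1$, this proves linear convergence of $y^k$. For $c=1/\sqrt{\mu L}$ we have $1-\theta^2=4\sqrt\kappa/(1+\sqrt\kappa)^2\ge\sqrt\kappa$, so $\varrho^{-1}\le1-\varepsilon\sqrt\kappa/8$.

If $\theta=1$, then $z^k$ is bounded, $u^k\to0$ and $z^k-\tilde z^k\to0$. Every cluster point of $z^k$ is therefore a fixed point of $T$. The last term of (14) is summable, so $\|\tilde z^k-z^*\|$ converges for every fixed point $z^*$. Taking $z^*$ to be a cluster point shows that $z^k$ converges, and hence so does $y^k$. ■

### D. Rate of convergence

The rate guaranteed by Theorem 3.8 depends on $N$ even when the actual ring is small. Our main result shows that this is unavoidable.

*Theorem 3.9:* There is an absolute constant $a$ such that the following holds. Let a rule of order $D$ converge unconditionally on the $N$-ring and on the $n$-ring, where $n\ge D+2$. If with some stepsize it has rate $\rho$ on the $n$-ring, then

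$$1-\rho\le(2D)^a\,\frac{\sqrt\kappa}{N}.$$

*Proof:* Let $\omega\in U_n\setminus\{1\}$. By Lemma 3.2, $Y_1$ vanishes at $1$, $Y_\omega$ has a pole there, and $W_\omega=Y_\omega/Y_1$ is admissible. By Lemma 3.1, the zero and the pole are both simple:

$$Y_1(\lambda)\sim M(1-\lambda),\qquad Y_\omega(\lambda)\sim\frac{K_\omega}{1-\lambda},\qquad\frac{K_\omega}M>0.$$

Since $Y_1$ has real coefficients and is admissible, it is positive on $(0,1)$. Hence $M>0$ and $K_\omega>0$.

We first show that some $\omega_0\in U_n\setminus\{1\}$ satisfies

$$K_{\omega_0}/M\lesssim N^{-2}.\tag{15}$$

Let $\beta$ be as in Lemma 3.3. If $\beta>1/(50D^2)$, then $N\lesssim1$, and (5) with $r=0$ gives $K_\omega/M\le4$, which suffices.

Otherwise, Lemma 3.2 on the $N$-ring allows us to apply Lemma 3.4 to $\Phi=W$. Since $W(\lambda,1)=1$, inequalities (5) and (9) give

$$\frac{K_{\omega_0}}M\le4\sigma^2|W(e^{-\sigma},\omega_0)|\lesssim\frac{\sigma^2}{\beta^2}\lesssim N^{-2}.$$

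This proves (15).

We next relate $M$ and $K_{\omega_0}$ to the rate. Let $c$ be the stepsize, and consider

$$g_1=\frac{c\mu}{c\mu+Y_1},\qquad g_2=1-\frac{cL}{cL+Y_{\omega_0}}.$$

These are rational functions of degree at most $D$. They have no zeros in $\mathbb D$, they equal $1$ at $\lambda=1$, and

$$g_1'(1)=\frac M{c\mu},\qquad g_2'(1)=\frac{cL}{K_{\omega_0}}.$$

Apply the rate hypothesis to the quadratics in (7), with $\nu=\mu$ and with $\nu=L$. It shows that neither function has a pole in $|\lambda|<1/\rho$.

Each of the two functions therefore has the form

$$g(\lambda)=g(0)\frac{\prod_j(1-u_j\lambda)}{\prod_j(1-v_j\lambda)},\qquad|u_j|\le1,\quad u_j\ne1,\quad|v_j|\le\rho,$$

with at most $D$ factors in each product. Since $\mathrm{Re}\frac{u_j}{1-u_j}\ge-\frac12$,

$$g'(1)=\mathrm{Re}\sum_j\frac{v_j}{1-v_j}-\mathrm{Re}\sum_j\frac{u_j}{1-u_j}\le\frac{D\rho}{1-\rho}+\frac D2\le\frac D{1-\rho}.$$

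Multiplying the bounds for $g_1$ and $g_2$ eliminates the stepsize:

$$\frac L\mu\cdot\frac M{K_{\omega_0}}\le\frac{D^2}{(1-\rho)^2}.$$

Combining this with (15) completes the proof. ■

Theorems 3.8 and 3.9 together determine the optimal rate.

*Corollary 3.10:* Fix $D\ge7$, and let $D+2\le n\le N$. Consider all rules of order at most $D$ that converge unconditionally on every ring of size at most $N$. Over these rules and all stepsizes, the supremum of $1-\rho$ on the $n$-ring is $\Theta(\sqrt\kappa/N)$, with constants depending only on $D$.

## IV. Conclusions

Convergence for every constant stepsize does not extend from the star to all one-way rings through any single linear time-invariant rule with identical workers and one proximal call per iteration. It can be retained up to a prescribed ring size $N$. For rules of fixed order $D\ge7$, the best linear rate is then $1-\Theta(\sqrt{\mu/L}/N)$ on every ring of size between $D+2$ and $N$.

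We have not determined the best dependence on $D$. The lower bounds do not cover rules with a distinguished worker, time-varying or nonlinear updates, or several proximal calls per iteration.
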